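\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathcal{C}}

\title{Joint Shapley values: a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The joint Shapley value of Harris, Pymar and Rowat measures the importance of a set of features. Their main theorem characterises it by five axioms, at every order of explanation. We give a short, self-contained proof. Uniqueness follows from one induction with two cases, and existence from one count of coefficients. The argument also proves more: joint anonymity is redundant, and joint linearity and the joint null axiom can be weakened to a marginality axiom in the style of Young.
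\end{abstract}

\section{Introduction}

In \emph{cooperative game theory}, a value is a rule for sharing what a group of agents produces. Let $N=\{1,\ldots,n\}$ be the agents. A \emph{game} is a function $v:2^N\to\mathbb{R}$ with $v(\varnothing)=0$, and $v(S)$ is the \emph{worth} of coalition $S$. The \emph{marginal contributions} of a coalition $T$ are the numbers
\[
  \Delta_T v(S)\equiv v(S\cup T)-v(S),\qquad S\subseteq N\setminus T.
\]
The value of \citet{shapley} pays each agent $i$ a weighted average of its marginal contributions:
\[
  \psi_i(v)\equiv\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\Delta_{\{i\}}v(S).
\]

In \emph{explainable AI}, the agents are features and the quantity to be shared is a model's prediction \citep{lundberg}. To assess several features at once, \citet{hpr} extended Shapley's axioms from agents to coalitions. They proved that, for each \emph{order of explanation} $k$, the extended axioms single out one index on the coalitions of size at most $k$, the \emph{joint Shapley value}.

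Theirs is the only proof of this theorem that we know. It works with unknown coefficients, in the manner of \citet{weber} and \citet{grabisch}. Two lemmas and four propositions express the index as a linear form and translate each axiom into constraints on its coefficients. A random arrival process then shows that the constraints have the stated solution.

We work with games instead, and show directly that two indices satisfying the axioms must agree. Suppose that all coalitions not contained in some set $U$ have the same worth. A coalition that meets $U$ has the same marginal contributions in another game with a smaller $U$, so induction settles its value. The coalitions that miss $U$ are symmetric, so they share the remainder equally. This needs no unknown coefficients, no basis of games, no permutations and no arrival process.

The pattern of the argument is due to \citet{young}, who characterised the Shapley value by fixing some agents' values through marginality and induction, and the others through symmetry and efficiency. Young's induction is on the number of unanimity games in the expansion of $v$. Closest to ours is the proof of Young's theorem by \citet{pinter}, which avoids that expansion: it alters the game, preserving one agent's marginal contributions, so as to enlarge a set of interchangeable agents.

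Neither argument applies here as it stands. Interchangeable agents need not satisfy the conditions of the joint symmetry axiom, even in a unanimity game. Moreover, when all agents are interchangeable, coalitions of different sizes can still have different values. Our contribution is a class of games, and a reduction between them, that suit the joint axioms.

For existence, we count coefficients as \citet[Proposition~2]{hpr} do. We replace their arrival process by the observation that the coefficients sum to zero. This is the usual conservation argument for flows; see \citet{algaba} for the connection between flows and efficient values.

Section~\ref{se:axioms} states the axioms. Section~\ref{se:jsv} states the theorem and the steps of its proof. Section~\ref{se:example} runs the induction on a small game, and Section~\ref{se:conc} draws conclusions. The complete proof is in Appendix~\ref{se:proofs}; Appendix~\ref{se:indep} shows that the three axioms it uses are independent.

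\section{The joint axioms}\label{se:axioms}

Fix $k\in\{1,\ldots,n\}$ and write
\[
  \C\equiv\{T\subseteq N:1\le|T|\le k\}.
\]
An \emph{index} $\phi$ assigns a real number $\phi_T(v)$ to each coalition $T$ and game $v$. A permutation $\sigma$ of $N$ acts on games by $(\sigma v)(\sigma(S))=v(S)$. The axioms of \citet{hpr} require the following, for all games $v,w$ and coalitions $T,T'$.
\begin{description}
  \item[JLI] \emph{joint linearity}: $\phi_T(v+w)=\phi_T(v)+\phi_T(w)$, and $\phi_T(av)=a\phi_T(v)$ for every real $a$.
  \item[JNU] \emph{joint null}: if $\Delta_Tv=0$, then $\phi_T(v)=0$.
  \item[JEF] \emph{joint efficiency}: $\sum_{T\in\C}\phi_T(v)=v(N)$.
  \item[JAN] \emph{joint anonymity}: $\phi_{\sigma(T)}(\sigma v)=\phi_T(v)$ for every permutation $\sigma$.
  \item[JSY] \emph{joint symmetry}: $\phi_T(v)=\phi_{T'}(v)$ whenever all of these conditions hold:
  \begin{enumerate}
    \item $v(S\cup T)=v(S\cup T')$ for each $S$ that misses both $T$ and $T'$;
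    \item $v(S\cup T)=v(S)$ for each $S$ that misses $T$ and meets $T'$;
    \item $v(S\cup T')=v(S)$ for each $S$ that misses $T'$ and meets $T$.
  \end{enumerate}
\end{description}

We use JLI and JNU only through one consequence, the analogue for coalitions of the marginality axiom of \citet{young}.
\begin{description}
  \item[JMA] \emph{joint marginality}: if $\Delta_Tv=\Delta_Tw$, then $\phi_T(v)=\phi_T(w)$.
\end{description}

\section{Joint Shapley values}\label{se:jsv}

The result to be proved is the following. As in the original, uniqueness concerns the coalitions in $\C$. We write $\vee$ for maximum and $\wedge$ for minimum.

\begin{theorem}[{\citealp[Theorem~1]{hpr}}]\label{T:main}
For every $k\in\{1,\ldots,n\}$, some index $\phi^J$ satisfies JLI, JNU, JEF, JAN and JSY, and all such indices agree on $\C$. For $T\in\C$,
\begin{equation}\label{eq:jsv}
  \phi^J_T(v)=\sum_{S\subseteq N\setminus T}q_{|S|}\,[v(S\cup T)-v(S)],
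\end{equation}
where $(q_0,\ldots,q_{n-1})$ is the unique solution of
\begin{equation}\label{eq:q}
  q_0=\frac{1}{\sum_{t=1}^{k}\binom{n}{t}},\qquad
  q_r=\frac{\sum_{s=(r-k)\vee0}^{r-1}\binom{r}{s}q_s}{\sum_{t=1}^{k\wedge(n-r)}\binom{n-r}{t}}
  \quad(1\le r\le n-1).
\end{equation}
\end{theorem}

The denominators in \eqref{eq:q} are positive and each $q_r$ is expressed through its predecessors, so the system has exactly one solution.

We first pass to marginality:

\begin{lemma}\label{L:marg}
JLI and JNU imply JMA.
\end{lemma}

Call a game \emph{flat outside} $U\subseteq N$ if all coalitions not contained in $U$ have the same worth.\footnote{If this worth is zero, the agents outside $U$ are \emph{nullifying} in the sense of \citet{brink}.} Every game is flat outside $N$, vacuously. Induction on $|U|$ gives uniqueness:

\begin{prop}\label{P:unique}
If $\phi$ and $\phi'$ both satisfy JMA, JEF and JSY, then $\phi_T(v)=\phi'_T(v)$ for every $T\in\C$ and every game $v$.
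\end{prop}

For existence, let \eqref{eq:jsv} define $\phi^J_T$ for \emph{all} $T\subseteq N$, putting $q_n=0$ to cover $T=\varnothing$.

\begin{prop}\label{P:exist}
The index $\phi^J$ satisfies JLI, JNU, JEF, JAN and JSY.
\end{prop}

Theorem~\ref{T:main} follows from these three statements. The proof of Proposition~\ref{P:unique} applies the axioms only to coalitions in $\C$, whereas Proposition~\ref{P:exist} verifies them for all coalitions. The theorem therefore holds whether or not the axioms are imposed outside $\C$.

The same statements give a stronger characterisation:

\begin{theorem}\label{T:young}
For every $k\in\{1,\ldots,n\}$, the index $\phi^J$ satisfies JMA, JEF and JSY, and every index satisfying these three axioms agrees with it on $\C$.
\end{theorem}

In particular, JAN can be deleted from Theorem~\ref{T:main}.

\section{A game theoretical example}\label{se:example}

The induction computes values from the axioms alone. Take $n=3$ and $k=2$, so that $|\C|=6$. Let $v$ be the majority game, in which a coalition has worth $1$ if it has at least two members and $0$ otherwise. We find the value of $\{1,2\}$.

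This pair has the same marginal contributions in $v$ as in the game $w$ with $w(S)=1$ if $S$ meets $\{1,2\}$ and $w(S)=0$ otherwise. The game $w$ is flat outside $\{3\}$.

Next, each $T\in\C$ containing $3$ has the same marginal contributions in $w$ as in the game where every non-empty coalition has worth $w(T)$. That game is flat outside $\varnothing$, and in it JSY and JEF give each member of $\C$ the value $w(T)/6$. So, in $w$, the coalitions $\{3\}$, $\{1,3\}$ and $\{2,3\}$ receive $0$, $1/6$ and $1/6$.

The coalitions $\{1\}$, $\{2\}$ and $\{1,2\}$ satisfy the conditions of JSY in $w$, and so share the remaining $2/3$ equally. Hence $\phi^J_{\{1,2\}}(v)=2/9$, in agreement with \citet[Table~1]{hpr}.

\section{Conclusions}\label{se:conc}

Marginality, efficiency and symmetry determine the joint Shapley value, just as they determine the Shapley value. The weights $q_r$ play no part in uniqueness. Their recursion is used once, to make the worths of intermediate coalitions cancel when the values are summed.

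\section{Ethics statement}

This work is mathematical and involves no data or human participants.

\section{Reproducibility statement}

The proofs are given in full in the appendices. Those of Theorems~\ref{T:main} and~\ref{T:young} rely on no cited result and no machine computation.

\appendix

\section{Proofs}\label{se:proofs}

\begin{proof}[Proof of Lemma~\ref{L:marg}]
If $\Delta_Tv=\Delta_Tw$, then $\Delta_T(v-w)=0$, so $\phi_T(v)-\phi_T(w)=\phi_T(v-w)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:unique}]
We show, by strong induction on $|U|$, that $\phi(v)$ and $\phi'(v)$ agree on $\C$ whenever $v$ is flat outside $U$. Taking $U=N$ then covers every game. So let $v$ be flat outside $U$.

\textbf{Coalitions that meet $U$.} (There are none if $U=\varnothing$.) Given such a $T\in\C$, put
\[
  w(S)=\begin{cases}
    v(T)-\Delta_Tv(S) & \text{if $S$ misses $T$},\\
    v(T) & \text{if $S$ meets $T$}.
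  \end{cases}
\]
Then $w(\varnothing)=0$ and $\Delta_Tw=\Delta_Tv$. Also, $w(S)=v(T)$ whenever $S\not\subseteq U\setminus T$: either $S$ meets $T$, or else $S\not\subseteq U$ and $\Delta_Tv(S)=0$ by flatness. Thus $w$ is a game that is flat outside the smaller set $U\setminus T$. By JMA and the inductive hypothesis,
\[
  \phi_T(v)=\phi_T(w)=\phi'_T(w)=\phi'_T(v).
\]

\textbf{Coalitions that miss $U$.} Any two such $T,T'\in\C$ satisfy the conditions of JSY in $v$, because every coalition whose worth appears in those conditions meets $T\cup T'$, and so is not contained in $U$. Hence $\phi_T(v)-\phi'_T(v)$ is the same number for all such $T$. By JEF and the first case, these differences sum to zero. Each is therefore zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:exist}]
JLI and JNU are immediate from \eqref{eq:jsv}, and JAN holds because $|\sigma(S)|=|S|$. For JSY, conditions 2 and 3 reduce the sums for $T$ and $T'$ to the terms with $S\subseteq N\setminus(T\cup T')$, and condition 1 makes these terms equal.

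For JEF, sum \eqref{eq:jsv} over $T\in\C$ and collect terms, retaining those in $v(\varnothing)$:
\[
  \sum_{T\in\C}\,\sum_{S\subseteq N\setminus T}q_{|S|}\,[v(S\cup T)-v(S)]=\sum_{R\subseteq N}c_R\,v(R).
\]
A coalition $R$ of size $r<n$ occurs as $S\cup T$ once for each $S\subseteq R$ with $R\setminus S\in\C$. It occurs as $S$ once for each $T\in\C$ that misses $R$. Hence
\[
  c_R=\sum_{s=(r-k)\vee0}^{r-1}\binom{r}{s}q_s-q_r\sum_{t=1}^{k\wedge(n-r)}\binom{n-r}{t},
\]
which by \eqref{eq:q} is $-1$ if $r=0$, and $0$ if $0<r<n$. Each bracket contributes two opposite coefficients, so $\sum_Rc_R=0$ and thus $c_N=1$. The total is $v(N)-v(\varnothing)=v(N)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{T:main} and~\ref{T:young}]
By Proposition~\ref{P:exist} and Lemma~\ref{L:marg}, $\phi^J$ satisfies all six axioms. By Lemma~\ref{L:marg}, an index satisfying the axioms of either theorem satisfies JMA, JEF and JSY. By Proposition~\ref{P:unique}, it agrees with $\phi^J$ on $\C$.
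\end{proof}

\section{Independence of the axioms}\label{se:indep}

No further axiom can be deleted from Theorem~\ref{T:young}.

\begin{prop}
For $n\ge2$ and every $k\in\{1,\ldots,n\}$, no two of JMA, JEF and JSY imply the third.
\end{prop}

\begin{proof}
The zero index satisfies JMA and JSY, but not JEF.

The index $\phi_T(v)=v(N)/|\C|$ satisfies JEF and JSY. Let $v(S)=1$ if $1\in S$, and $v(S)=0$ otherwise. Then $\{2\}$ has the same marginal contributions in $v$ as in the zero game, but a different value, so JMA fails.

Finally, let $\phi_{\{i\}}(v)=\Delta_{\{i\}}v(\{1,\ldots,i-1\})$, and let $\phi_T(v)=0$ for $|T|\neq1$. This index satisfies JMA and, by telescoping, JEF. In the game where every non-empty coalition has worth $1$, the coalitions $\{1\}$ and $\{2\}$ satisfy the conditions of JSY but receive $1$ and $0$, so JSY fails.
\end{proof}

\end{document}
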